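# CONSISTENCY OF THE VARIATIONAL DETERMINATION-BASED CORRELATION COEFFICIENT AND ITS EFFICIENCY FOR DISTINCT SMOOTH BRANCHES

Claude

*Autonomous unpublished manuscript*

The determination-based correlation coefficient (DBCC) of Holdovanskyi and Alieksieiev is computed from variational Gaussian mixtures fitted in quantile bins. Its existing consistency theorem assumes that the local fits are consistent, and its limit theorem assumes that the underlying statistics are asymptotically normal. We replace both assumptions by conditions on the distribution of the data, for fits that globally maximise the evidence lower bound. First, we prove consistency under a finite variance and one logarithmic moment of the conditional density, whenever the population coefficient is uniquely defined. No continuity or separation is needed, and no lower power of the logarithm suffices. Second, for distinct Gaussian branches with Lipschitz parameters on the quantile scale, we prove that the estimator with cube-root binning is asymptotically normal and efficient, given only an upper bound on the number of branches. Third, a bias-corrected estimator has these properties for piecewise Hölder parameters of any exponent above 1/4. Uniform root-$N$ estimation is impossible below that exponent, and also when branches may collide.

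*Key words and phrases:* dependence measure, multivalued dependence, variational Bayes, overfitted mixture, consistency, semiparametric efficiency.

2020 *Mathematics Subject Classification:* 62H20, 62G05, 62G20.

## Introduction

When a response $Y$ follows one of several curves in a predictor $X$, its conditional mean may reveal little about the dependence. Holdovanskyi and Alieksieiev [7] therefore proposed the coefficient

$$\eta^2_{\rm gen}=1-\frac{\mathbb E[\operatorname{Var}(Y\mid X,Z)]}{\operatorname{Var}(Y)},$$

where $Z$ is the unobserved branch. They estimate it by cutting a sample of size $N$ into $K$ bins and fitting an oversized variational Gaussian mixture in each.

Their main result, Theorem 6.1, states consistency under a fourth moment and an assumption, (A5), that the variational estimate within a bin is consistent. Their Theorem 6.2 derives a normal limit from a further assumption, (A6), which is the joint asymptotic normality of the numerator and denominator. They leave (A6) unproved. The difficulty is that the local model is singular and its likelihood is unbounded, while the biases of the bins do not average out.

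We obtain three improvements. Throughout, the variational fit means a global maximiser of its objective.

1. **Consistency without (A5).** A second moment and the condition $\mathbb E\log^+p(Y\mid X)<\infty$ suffice, for all $K\to\infty$ with $K/N\to0$. The conditional law need only be measurable in $X$. It need not be a Gaussian mixture, provided its Kullback–Leibler projections determine the coefficient uniquely (Theorem 3.1).
2. **A proof of (A6).** Suppose that the Gaussian branches are distinct, that they number no more than the fitted components, and that their parameters are Lipschitz in the quantile of $X$. Then the estimator is asymptotically normal and efficient for $N^{1/4}\ll K\le N^{1/2}(\log N)^{-C_0}$ (Theorem 5.1). This range is sharp up to the logarithm.
3. **The optimal smoothness threshold.** For distinct branches, a corrected estimator is efficient under piecewise Hölder smoothness of any order $\beta>1/4$, and it yields confidence intervals when the limiting variance is positive (Theorem 5.2). The number of branches may change from piece to piece.

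Section 1 discusses earlier work and Section 2 defines the estimator. Section 3 proves consistency. Section 4 expands the fit within one bin, and Section 5 derives the limit theorems. Section 6 gives lower bounds and Section 7 concludes.

## 1 Related Works

For one branch, DBCC is the correlation ratio, whose root-$N$ estimation was studied by Doksum and Samarov [4]. Li, Zhou, Bickel and Tong [10] developed a generalised squared correlation for mixtures of lines. Huang, Li and Wang [8] obtained pointwise limit theorems for nonparametric mixtures of regressions of known order. Without a covariate, Nguyen, Le, Rinaldo and Ho [11] recently showed that the distribution of the variances in a mixture of $k\ge2$ unseparated Gaussians has minimax rate $n^{-1/(4k-2)}$.

The approximation of the variational objective by a penalised likelihood goes back to Watanabe and Watanabe [19]. The ordering of stick-breaking components by size appears in [9]. The closest result on the fit itself is that of Wang and Yang [18]. For a compact parameter set and a sparse Dirichlet prior, they show that redundant components are emptied and that the others converge at rate $n^{-1/2}$ up to logarithms. Limit laws for the redundant component in a compact Gaussian location model are given in [20].

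Such rates and weak limits do not yield (A6). With cube-root bins of size $n$, the bias of a bin must be $o(n^{-3/4})$. Proposition 4.1 gives a linear expansion whose remainder has *expected* size $n^{-1}$ up to logarithms. It allows unequal variances, an unbounded fitted parameter set and the misspecification caused by binning.

Several tools are borrowed. Section 3 combines Stone's averaging argument [14] with Wald's compactification method, which is surveyed for penalised mixtures in [3]. Local entropy was used to bound mixture likelihood ratios by Gassiat and van Handel [6], for location mixtures. Lemma 4.1 uses the Bautin ideal method [5]. The quadratic correction, the threshold $1/4$ and the random-sign lower bound follow ideas of Bickel and Ritov [1] and Robins et al. [12, 13].

## 2 The Variational Estimator

### 2.1 Definition

Let $(X_i,Y_i)_{i=1}^N$ be i.i.d. Break ties among the $X_i$ by independent uniform variables, and let $U_i$ be the resulting probability integral transform of $X_i$. Then $U$ is uniform on $[0,1]$, the ranks of the $U_i$ are observed, and $Y$ has the same conditional law given $U$ as given $X$. Cut the ordered sample into $K=K_N$ bins whose sizes $N_k$ differ by at most one.

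For $\theta=(\mu,v)\in\Theta=\mathbb R\times(0,\infty)$, let $\phi_\theta$ be the normal density with mean $\mu$ and variance $v$. Fix the number $c$ of fitted components, called $c_{\max}$ in [7]. Let $\mathcal G$ be the set of probability measures on $\Theta$ with at most $c$ atoms, and put

$$f_G=\int\phi_\theta\,dG,\qquad T(G)=\int v\,dG .$$

Consider a bin with responses $y_1,\dots,y_n$, mean $m$ and variance $b=(n-1)^{-1}\sum_i(y_i-m)^2$. We use the conjugate Dirichlet process prior $\Pi$ of the software employed in [7]; see also [2]. Its weights $w_j$ arise from independent $\mathrm{Beta}(1,\gamma)$ stick fractions. Each $1/v_j$ is gamma distributed with shape $a/2$ and rate $b/2$, and $\mu_j\mid v_j\sim\mathcal N(m,v_j/\kappa)$. The constants $a,\kappa,\gamma>0$ are arbitrary and fixed.

Let $r=(r_{ij})_{i\le n,\,j\le c}$ be a stochastic matrix of responsibilities. After optimisation over the variational law of the parameters, the evidence lower bound is

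$$\mathcal L(r)=-\sum_{i,j}r_{ij}\log r_{ij}+\log\int\prod_{i,j}\{w_j\phi_{\theta_j}(y_i)\}^{r_{ij}}\,d\Pi .$$

Choose a maximiser measurably, as a function of the set of responses. With $n_j=\sum_ir_{ij}$ and $n_{\ge j}=\sum_{l\ge j}n_l$, the fitted atoms $\widehat\theta_j=(\widehat\mu_j,\widehat v_j)$ are

$$\widehat\mu_j=\frac{\kappa m+\sum_ir_{ij}y_i}{\kappa+n_j},\qquad \widehat v_j=\frac{b+\kappa(\widehat\mu_j-m)^2+\sum_ir_{ij}(y_i-\widehat\mu_j)^2}{a+n_j}.$$

The fitted weights $\widehat\pi_j$ are obtained by normalising the variational means of the $w_j$, which equal

$$\frac{1+n_j}{1+\gamma+n}\prod_{l=2}^j\frac{\gamma+n_{\ge l}}{1+\gamma+n_{\ge l}} .$$

**Definition 2.1.** *Let $\widehat T_k$ be the value of $\widehat T=\sum_j\widehat\pi_j\widehat v_j$ in bin $k$. The DBCC estimator is*

$$\widehat\eta^2_{\rm gen}=1-\frac{A_N}{B_N},\qquad A_N=\frac1N\sum_kN_k\widehat T_k,\qquad B_N=\frac1N\sum_i(Y_i-\bar Y)^2 .$$

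Put $\widehat G=\sum_j(n_j/n)\delta_{\widehat\theta_j}$. The product over $l$ above lies between $1-c/(1+n_j)$ and $1$, so $|\widehat\pi_j-n_j/n|\le C/n$. Completing a square gives

$$(a+n_j)\widehat v_j+(\kappa+n_j)(\widehat\mu_j-m)^2=b+\sum_ir_{ij}(y_i-m)^2. \tag{1}$$

Consequently,

$$\widehat T\le Cb,\qquad |\widehat T-T(\widehat G)|\le \frac Cn\Big(b+\max_i(y_i-m)^2\Big). \tag{2}$$

### 2.2 The Implicit Penalty

Write $\ell(G)=\sum_i\log f_G(y_i)$ and

$$J(\mu,v)=\frac a2\log\frac vb+\frac{b+\kappa(\mu-m)^2}{2v}\ \ge\ \frac b{4v}-C .$$

**Lemma 2.1.** *The fitted counts satisfy $n_1\ge\dots\ge n_c$. For every $G\in\mathcal G$ with atoms $\theta_1,\dots,\theta_s$,*

$$\ell(\widehat G)-\sum_{j\le c}\Big\{J(\widehat\theta_j)+\frac32\log(1+n_j)\Big\}\ge\ell(G)-\sum_{j\le s}J(\theta_j)-\frac{3s}2\log n-C, \tag{3}$$

*where $C$ depends only on $a,\kappa,\gamma,c$.*

*Proof.* The integral over the weights is a telescoping product of beta functions, equal to

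$$\frac{\gamma^c\,\Gamma(\gamma)}{\Gamma(\gamma+n)}\prod_j\frac{\Gamma(1+n_j)}{\gamma+n_{\ge j}} .$$

Only the factors $\gamma+n_{\ge j}$ make $\mathcal L$ depend on the labelling. Exchanging adjacent labels with $n_j<n_{j+1}$ therefore increases $\mathcal L$, which proves the ordering. For ordered counts, $\gamma+n_{\ge j}\asymp1+n_j$. By Stirling's formula, the logarithm of the display is then

$$\sum_jn_j\log(n_j/n)-\tfrac12\sum_j\log(1+n_j)+C_n+O(1),$$

with $C_n$ independent of $r$.

With $x_j=(a+n_j)/2$, the integral over $\theta_j$ equals

$$(2\pi)^{-n_j/2}\Big(\frac\kappa{\kappa+n_j}\Big)^{1/2}\frac{(b/2)^{a/2}}{\Gamma(a/2)}\,\frac{\Gamma(x_j)}{(x_j\widehat v_j)^{x_j}} .$$

Its logarithm is $\max_\theta\{\sum_ir_{ij}\log\phi_\theta(y_i)-J(\theta)\}-\log(1+n_j)+O(1)$, and the maximum is attained at $\widehat\theta_j$. Thus, for every $r$ with ordered counts,

$$\mathcal L(r)=\max_{\pi,\theta}\Big\{\sum_{i,j}r_{ij}\log\frac{\pi_j\phi_{\theta_j}(y_i)}{r_{ij}}-\sum_jJ(\theta_j)\Big\}-\frac32\sum_j\log(1+n_j)+C_n+O(1).$$

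By Jensen's inequality, the double sum is at most the log-likelihood, with equality when $r$ consists of the posterior label probabilities. Compare the maximiser with the posterior probabilities under $G$, relabelled in decreasing order. Each empty component contributes $-\min J=O(1)$, and (3) follows. □

## 3 Consistency

### 3.1 Setup and Assumptions

**(H1)** *Moments.* $0<B:=\operatorname{Var}(Y)<\infty$.

**(H2)** *Bin schedule.* $K\to\infty$ and $K/N\to0$.

**(H3)** *Logarithmic moment.* Given $U=u$, the response has a density $p_u$, and $\mathbb E\log^+p_U(Y)<\infty$.

A *projection* of a density $p$ with finite variance is a maximiser of $\int p\log f_G$ over $\mathcal G$. Let $T_-(u)$ and $T_+(u)$ be the infimum and supremum of $T$ over the projections of $p_u$. These functions are Lebesgue measurable, being extrema over the sections of a Borel set. When they agree almost everywhere, set

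$$A=\mathbb E\,T_\pm(U),\qquad\eta^2_{\rm gen}=1-A/B .$$

This is the estimand of [7], including its convention for misspecified models.

**Remark 3.1.** If each $p_u$ is a mixture of at most $c$ Gaussians, its projection is unique by identifiability [15], and $A=\mathbb E[\operatorname{Var}(Y\mid X,Z)]$. Condition (H3) then holds whenever the branch variances satisfy $\mathbb E\log^+(1/v_Z(X))<\infty$. Indeed, if $\tau_Z$ is the posterior probability of the true label, then $p_U(Y)\le v_Z(X)^{-1/2}/\tau_Z$ and $\mathbb E\log(1/\tau_Z)\le\log c$.

### 3.2 A Randomly Chosen Bin

**Lemma 3.1.** *Every sequence $G_n\in\mathcal G$ has a subsequence along which the weights converge and each atom either converges in $\Theta$ or leaves every compact set. Let $G^*$ be the subprobability formed by the convergent atoms. The subsequence can be chosen so that $f_{G_n}\to f_{G^*}$ locally uniformly outside a finite set.*

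*Proof.* Take limits in $[-\infty,\infty]\times[0,\infty]$. If $v\to\infty$ or $|\mu|\to\infty$, then $\phi_\theta\to0$ locally uniformly. If $v\to0$ and $\mu\to\mu^*\in\mathbb R$, the same holds away from $\mu^*$. □

**Lemma 3.2.** *Let deterministic samples of sizes $n\to\infty$ have empirical measures $\mathbb P_n$ that converge weakly, and in second moment, to a density $p$. Suppose that*

$$\lim_{M\to\infty}\limsup_n\mathbb P_n\log^+(f_{\widehat G}/M)=0. \tag{4}$$

*Then $p$ has a projection, and every limit point of $\widehat T$ is the value of $T$ at a projection.*

*Proof.* Apply Lemma 3.1 to any subsequence of the fits. The quantities $m$ and $b$ converge, and the limit of $b$ is positive. For fixed $G$, the function $\log f_G$ is continuous and has at most quadratic growth. Hence (3) gives

$$\liminf_n\mathbb P_n\log f_{\widehat G}\ge\int p\log f_G .$$

For $0<\epsilon<1<M$, Lemma 3.1 gives

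$$\mathbb P_n\log\{(f_{\widehat G}\wedge M)\vee\epsilon\}\to\int p\log\{(f_{G^*}\wedge M)\vee\epsilon\}.$$

Let $M\to\infty$, using (4), and then let $\epsilon\downarrow0$. We obtain $\int p\log f_{G^*}\ge\int p\log f_G$ for all $G\in\mathcal G$. So $G^*$ is nonzero. It has mass one, since otherwise normalising it would increase the integral. Thus it is a projection.

Let $\tau_j=\pi_j\phi_{\theta_j}/f_{G^*}$ be its posterior label probabilities. The stationarity equations are

$$\pi_j=\int\tau_jp,\qquad\pi_j\mu_j=\int y\tau_jp,\qquad\pi_j(\mu_j^2+v_j)=\int y^2\tau_jp .$$

Therefore $f_{G^*}$ and $p$ have the same mean and variance. On the other hand, (1) gives

$$\int\{v+(\mu-m)^2\}\,d\widehat G\le(1+c/n)b\to\operatorname{Var}(p).$$

The convergent atoms alone contribute $\operatorname{Var}(p)$ to the left side in the limit, so the contribution of the other atoms vanishes. Hence $T(\widehat G)\to T(G^*)$. Finally, uniform integrability gives $\max_iy_i^2/n\to0$, and (2) applies. □

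**Lemma 3.3.** *Assume* (H2). *Let $\mathcal B$ be the bin containing observation $1$, and let $n$ be its size. If $\mathbb E|h(U,Y)|<\infty$ and $\bar h(u)=\mathbb E[h(U,Y)\mid U=u]$, then $n^{-1}\sum_{i\in\mathcal B}h(U_i,Y_i)\to\bar h(U_1)$ in $L^1$.*

*Proof.* Symmetry in the sample indices gives $\mathbb E\,n^{-1}\sum_{i\in\mathcal B}|h(U_i,Y_i)|=\mathbb E|h(U,Y)|$. We may thus approximate $h$ in $L^1$ and assume it bounded. Given all the $U_i$, the average has variance $O(K/N)$, so $h$ may be replaced by $\bar h$. By a second approximation, we may take $\bar h$ Lipschitz. The expected diameter of the bin is at most $2/K$, which finishes the proof. □

### 3.3 The Consistency Theorem

**Theorem 3.1.** *Under* (H1)–(H3), *almost every $p_u$ has a projection, and*

$$\mathbb E\operatorname{dist}\big(A_N,\,[\mathbb E T_-(U),\mathbb E T_+(U)]\big)\to0 .$$

*Consequently $\widehat\eta^2_{\rm gen}\xrightarrow{p}\eta^2_{\rm gen}$ whenever $T_-=T_+$ almost everywhere. In particular, this holds when each $p_u$ is a mixture of at most $c$ Gaussians.*

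*Proof.* Consider the fit in $\mathcal B$. By Lemma 3.3, its empirical measure $\mathbb P_n$ converges in probability to $p_{U_1}$, weakly and in second moment. We verify (4).

With probability tending to one, $|\widehat\mu_j|\le n$ and $n^{-2}\le\widehat v_j\le n^2$ for all $j$. We have $\phi_{\mu,v}\le2\phi_{\mu',v'}$ whenever $2v\le v'\le3v$ and $|\mu-\mu'|\le\sqrt v/2$. Hence each fitted normal density is at most $2g$ for some $g$ in a deterministic family of at most $n^C$ densities. For such $g$ and fixed $M\ge1$,

$$\log^+\frac{2g(Y_i)}{M^2}\le\log\Big(1+\frac{2g(Y_i)}{Mp_{U_i}(Y_i)}\Big)+\log^+\frac{p_{U_i}(Y_i)}M .$$

Given all the $U_i$, the exponential of the sum of the first terms over $\mathcal B$ has mean at most $e^{2n/M}$. Their average thus exceeds $3/M$ with probability at most $e^{-n/M}$. Use a union bound over $g$, the inequality $f_{\widehat G}\le\max_j\phi_{\widehat\theta_j}$ and Lemma 3.3 to get

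$$\mathbb P_n\log^+\frac{f_{\widehat G}}{M^2}\le\frac{3c}M+c\int p_{U_1}\log^+\frac{p_{U_1}}M+o_p(1).$$

By (H3), the integral tends to zero almost surely as $M\to\infty$.

Every subsequence therefore has a further subsequence along which the hypotheses of Lemma 3.2 hold almost surely. This proves that projections exist, and that

$$\operatorname{dist}\big(\widehat T,[T_-(U_1),T_+(U_1)]\big)\xrightarrow{p}0 .$$

The convergence also holds in $L^1$. Indeed, $\widehat T\le C\,\mathbb P_ny^2$ is uniformly integrable by Lemma 3.3, and $T_+(u)\le\operatorname{Var}(p_u)$ by the stationarity equations. Now $A_N$ is the average, over all observations, of the value of $\widehat T$ in their bins. Symmetry and the law of large numbers for $T_\pm(U_i)$ prove the first assertion. The second follows because $B_N\xrightarrow{p}B$. □

### 3.4 Sharpness of the Logarithmic Moment

**Proposition 3.1.** *Let $c=2$ and fix a schedule satisfying* (H2). *There is a law with at most two Gaussian branches, of bounded means and variances, such that $\mathbb E(\log^+p_U(Y))^\alpha<\infty$ for all $0<\alpha<1$ and $\widehat\eta^2_{\rm gen}$ is inconsistent.*

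*Proof.* Let $f_*=\frac12\phi_{-3,1}+\frac12\phi_{3,1}$, which has variance $10$. For $0<\epsilon_l\le2^{-l}$, put

$$g_l=(1-\epsilon_l)f_*+\epsilon_lh_l,\qquad h_l=\phi_{0,\exp(-l/\epsilon_l)} .$$

We first show that $T\to10$ along any sequence of projections of $g_l$. The candidate $(1-\epsilon_l)\phi_{0,10}+\epsilon_lh_l$ has expected log-density at least $l/2-C$. So a projection has a component, say the second, with $v_2\to0$. By stationarity and Chebyshev's inequality, at least three quarters of the mass of $\tau_2g_l$ lies within $2\sqrt{v_2}$ of $\mu_2$. Thus $\frac34\pi_2\le\epsilon_l+4\sqrt{v_2}\to0$. The second moments of the $g_l$ are uniformly integrable, so stationarity gives $\pi_1v_1\to10$.

Fix $l_0\ge3$ such that all projections have $T\ge9$ for $l\ge l_0$, whatever the choice of $\epsilon_l$. Take $X=U$. We construct disjoint sets $E_l$, $l\ge l_0$, each a finite union of intervals of total length at most $\epsilon_l$.

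At stage $l$, the complement $D_l$ of the earlier sets has length at least $3/4$. Let $P_l$ have conditional density $h_i$ on $E_i$ for $i<l$, and $g_l$ on $D_l$. By Theorem 3.1, $P_l(A_{N_l}>2)>0.9$ for some $N_l\ge l$.

Cut $D_l$ into short intervals, and let $E_l$ consist of the initial fraction $\epsilon_l$ of each. Replace $g_l$ by $h_l$ on $E_l$ and by $f_*$ on $D_l\setminus E_l$. Unless two observations share a short interval, this does not change the law of the responses listed in rank order. For short enough intervals, the probability of $A_{N_l}>2$ therefore still exceeds $0.8$. Require $\epsilon_i\le2^{-i}/N_l$ at all later stages.

The final law has density $h_l$ on $E_l$ and $f_*$ elsewhere. It satisfies $P(A_{N_l}>2)>0.8-1/8$ for every $l$, although $A\le1$. Finally, $\mathbb E(\log^+p_U(Y))^\alpha\le\sum_l\epsilon_l^{1-\alpha}l^\alpha<\infty$. □

## 4 Expansion within One Bin

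### 4.1 Notation

For $s\le c$, let $\Omega_s\subset\mathbb R^{3s-1}$ be the open set of parameters $\vartheta=(\pi_1,\dots,\pi_{s-1},\theta_1,\dots,\theta_s)$ with all $s$ weights positive and all $\theta_j\in\Theta$ distinct. The functions $y^l\phi_{\theta_j}(y)$ are linearly independent, as their decay at $+\infty$ shows. Hence the score $S_\vartheta=\nabla_\vartheta\log f_\vartheta$ has a nonsingular covariance matrix $\mathcal I_\vartheta$. Put

$$z_\vartheta=\mathcal I_\vartheta^{-1}S_\vartheta,\qquad\psi_\vartheta=\nabla T(\vartheta)^\top z_\vartheta .$$

Let $Q_\vartheta$ be the Hessian at $\vartheta'=\vartheta$ of $\vartheta'\mapsto T(\vartheta')-\int\psi_\vartheta f_{\vartheta'}$. With $\Delta=\vartheta'-\vartheta$, Taylor's formula gives, uniformly on compact sets,

$$\int z_\vartheta f_{\vartheta'}=\Delta+O(|\Delta|^2),\qquad T(\vartheta')=T(\vartheta)+\int\psi_\vartheta f_{\vartheta'}+\tfrac12\Delta^\top Q_\vartheta\Delta+O(|\Delta|^3). \tag{5}$$

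On compact sets, the derivatives of $\log f_\vartheta(y)$ of order $k$ in $\vartheta$ are $O(1+|y|^{2k})$. Relabelling acts affinely on $\vartheta$, so it leaves $\psi_\vartheta(y)$ and $z_\vartheta(y)^\top Q_\vartheta z_\vartheta(y')$ unchanged.

In this section $\vartheta_0$ ranges over a compact subset of $\Omega_s$, $f_0=f_{\vartheta_0}$, and $n$ is large. All bounds are uniform in $\vartheta_0$. The letter $L$ denotes a quantity $C(\log n)^{C'}$ that may change from line to line, with $C'$ depending only on $c$. An event is *negligible* if its probability is $O(n^{-10})$. We write

$$I=[-\log n,\log n],\qquad H(G)=\|\sqrt{f_G}-\sqrt{f_0}\|_2,\qquad\Lambda(G)=\sum_i\log\frac{f_G(y_i)}{f_0(y_i)} .$$

### 4.2 The Likelihood Ratio

**Lemma 4.1.** *There are $\epsilon,C>0$, depending only on $c$, such that every function $g(t)=\sum_{j\le2c}w_j\exp(\alpha_jt+\alpha_j't^2)$ with real coefficients and $|\alpha_j|,|\alpha_j'|\le\epsilon$ satisfies*

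$$\sup_{[0,1]}(|g|+|g'|)\le C\|g\|_{L^2[0,1]} .$$

*Proof.* Write $g=\sum_kg_kt^k$. The $g_k$ are polynomials in $(w,\alpha,\alpha')$. By Hilbert's basis theorem, they all lie in the ideal generated by $g_0,\dots,g_p$ for some $p$.

Work in the Noetherian local ring of convergent power series in $(t,w,\alpha,\alpha')$. There $g$ belongs to the ideal $(g_0,\dots,g_p)$ modulo every power of the maximal ideal. By Krull's intersection theorem, it belongs to the ideal itself. Thus $|g(t)|\le C\max_{k\le p}|g_k|$ on a complex polydisc about the origin. By homogeneity in $w$ and a rescaling of $t$, such a bound holds for all $w$ and all complex $|t|\le2$ when $\epsilon$ is small.

Normalise by $\max_{k\le p}|g_k|=1$. Cauchy's estimate bounds $g$ and $g'$ on $[0,1]$. By Montel's theorem the normalised functions form a normal family, and no limit is identically zero. Their norms in $L^2[0,1]$ are therefore bounded away from zero. □

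**Lemma 4.2.** *Let $y_1,\dots,y_n$ be i.i.d. with density $f_0$. There is a random variable $W\ge0$ with $\mathbb EW\le L$ such that, outside a negligible event,*

$$nH(\widehat G)^2\le C\log n,\qquad e^{\Lambda(\widehat G)}\le W .$$

*Proof. Localisation.* Outside a negligible event, all $y_i$ lie in $I$ and $|m|+b+1/b\le C$. Then $\widehat\mu_j\in I$ and $1/(Cn)\le\widehat v_j\le C\log^2n$.

Discretise this parameter range with mesh a small power of $1/n$, rounding small weights upwards. We obtain at most $n^C$ mixtures such that every $G$ in the range has a grid point $G'$ with $f_G\le(1+1/n)f_{G'}$ on $I$ and $|H(G)^2-H(G')^2|\le1/n$. We have $\mathbb Ee^{\Lambda(G')/2}\le e^{-nH(G')^2/2}$. Markov's inequality and a union bound give, outside a negligible event,

$$\Lambda(\widehat G)+nH(\widehat G)^2\le C\log n .$$

Together with (3) and $J\ge b/(4v)-C$, this places $\widehat G$ in the deterministic class

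$$\mathcal F=\{G\in\mathcal G:\ \mu_j\in I,\ v_j\ge1/(C\log n),\ nH(G)^2\le C\log n\}.$$

*Entropy.* For $G\in\mathcal F$ put

$$e_G=\sqrt n\,(\sqrt{f_G}-\sqrt{f_0})=\frac{\sqrt n\,(f_G-f_0)}{\sqrt{f_G}+\sqrt{f_0}} .$$

On $I$, the first two derivatives of each component log-density are $O(\log^2n)$. On a subinterval of length $\log^{-3}n$, Lemma 4.1 thus applies to the numerator after rescaling. The denominator has logarithmic derivative $O(\log^2n)$, so it varies there by a bounded factor. Since $\|e_G\|_2^2\le C\log n$, there is a fixed $L_1\ge1$ of the form $L$ such that

$$\sup_{G\in\mathcal F}\sup_I(|e_G|+|e_G'|)\le L_1 . \tag{6}$$

The difference $e_G-e_{G'}$ has the sign of $f_G-f_{G'}$. Its number of sign changes is bounded in terms of $c$ by Rolle's theorem: divide by one exponential, differentiate until that term disappears, and repeat. If the subgraphs of the $e_G$ shatter $k$ points, the two functions selecting the even and the odd points cross at least $k-1$ times. So these subgraphs have bounded VC dimension.

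A VC-subgraph class with envelope $L_1$ has $L^1$ covering numbers at most $(CL_1/\epsilon)^{C'}$ under any probability measure, with constants depending only on its dimension [17, Theorem 2.6.7]. Apply this to the uniform law on $I$. By (6), $\sup_I|e_G-e_{G'}|\ge\epsilon$ implies $\int_I|e_G-e_{G'}|\ge\epsilon^2/(4L_1)$ for $0<\epsilon\le1$. Hence the covering numbers in the supremum norm on $I$ are at most $(L/\epsilon)^V$, with $V$ depending only on $c$.

*Cells.* Put $\rho=1/(L_1\log n)$ and $I_0=\{y\in I:nf_0(y)\ge4L_1^2\}$. For $G\in\mathcal F$,

$$n\int_{I_0^c}f_G\le2nH(G)^2+2n\int_{I_0^c}f_0\le L .$$

We can therefore partition $\mathcal F$ into at most $L$ cells, within each of which $e_G$ varies by at most $\rho$ on $I$ and $n\int_{I_0}f_G$ varies by at most $1$. Fix a cell, and let $f$ be the density of one of its members. Let $G$ belong to the same cell.

On $I\setminus I_0$, both $\sqrt{nf_G}$ and $\sqrt{nf}$ are at most $3L_1$. Hence on that set

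$$f_G\le f^+:=f+\frac{6}{n\log n}\mathbf 1_I,\qquad\text{where}\quad\int f^+=1+\frac{12}n . \tag{7}$$

On $I_0$, both $\sqrt{f_G/f_0}$ and $\sqrt{f/f_0}$ lie in $[1/2,3/2]$. For $h_G=\mathbf 1_{I_0}(f_G-f)/f$ we get

$$n\int h_Gf_0=n\int_{I_0}(f_G-f)+n\int_{I_0}\frac{(f_G-f)(f_0-f)}f\le1+C\rho L_1\log n\le C .$$

If $\sup_I|e_G-e_{G'}|\le\epsilon$, then $|h_G-h_{G'}|\le12\epsilon(nf_0)^{-1/2}\mathbf 1_{I_0}$. This increment is bounded by $12\epsilon$, and its sum over the sample has variance at most $C\epsilon^2\log n$. By Bernstein's inequality, the centred sum exceeds $C\epsilon t$ in absolute value with probability at most $2e^{-t}$, for $t\ge\log n$.

Chain along nets of radii $2^{-k}\rho$, taking $t=C(k+\log n)$ at level $k$. The entropy bound makes the total exceptional event negligible. Outside it, simultaneously in all cells,

$$\sum_{y_i\in I_0}\log\frac{f_G(y_i)}{f(y_i)}\le\sum_ih_G(y_i)\le C+C\rho\sum_{k\ge0}2^{-k}(k+\log n)\le C .$$

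In view of (7), $\sup_{\mathcal F}e^{\Lambda}$ is then at most

$$W=e^C\sum_{\text{cells}}\prod_i\frac{f^+(y_i)}{f_0(y_i)},$$

and $\mathbb EW\le L(1+12/n)^n\le L$. □

### 4.3 The Linear Expansion

Let $R=\sum_{j>s}n_j$ be the redundant count. Define the *pruned fit* $\widetilde\vartheta$ by keeping the components with $n_j\ge n/\log n$, with weights proportional to $n_j$. This does not require knowledge of $s$.

Let $d(\widetilde\vartheta,\vartheta_0)$ be the Euclidean distance after the best relabelling, capped at $1$. Set it equal to $1$ if the numbers of components differ. Finally, put

$$\mathcal R=\widehat T-T(\vartheta_0)-\frac1n\sum_i\psi_{\vartheta_0}(y_i).$$

**Lemma 4.3.** *In the setting of Lemma 4.2, outside a negligible event,*

$$(1+R)^{3/2}\le CW,\qquad d(\widetilde\vartheta,\vartheta_0)\le L\Big(\frac1{\sqrt n}+\frac Rn\Big),\qquad|\mathcal R|\le\frac{L(1+R)}n .$$

*Proof. The redundant count.* Work on the event of Lemma 4.2, where $H(\widehat G)\to0$ uniformly. Along any sequence on which $\vartheta_0$ converges, Lemma 3.1 and identifiability show that $\widehat G$ converges weakly to the limiting true mixing measure. Thus, uniformly, every true atom is within $o(1)$ of a fitted atom with count at least $\epsilon n$, for a constant $\epsilon>0$. In particular $n_s\ge\epsilon n$, and (3) yields

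$$(1+R)^{3/2}\le\prod_{j>s}(1+n_j)^{3/2}\le Ce^{\Lambda(\widehat G)}\le CW .$$

If $R\ge n/\log n$, the other two assertions follow from $d\le1$ and $|\mathcal R|\le L$. Suppose henceforth that $R<n/\log n$.

*The main components.* Exactly the first $s$ components survive pruning, and $\Delta=\widetilde\vartheta-\vartheta_0=o(1)$ after relabelling. The partial derivatives of $f_\vartheta$ are linearly independent, so

$$|\Delta|\le C\|f_{\widetilde\vartheta}-f_0\|_1\le C\{R/n+H(\widehat G)\}. \tag{8}$$

This proves the second assertion.

*The score equation.* A maximiser satisfies the mean-field equations

$$r_{ij}\propto\exp\mathbb E_q\{\log w_j+\log\phi_{\theta_j}(y_i)\},$$

where $q$ is the variational law of the parameters. Under $q$, stick $j$ is $\mathrm{Beta}(1+n_j,\gamma+n_{\ge j+1})$. The precision $1/v_j$ is gamma with shape $(a+n_j)/2$ and mean $1/\widehat v_j$, and $\mu_j\mid v_j\sim\mathcal N(\widehat\mu_j,v_j/(\kappa+n_j))$. Since $\Gamma'(x)/\Gamma(x)=\log x+O(1/x)$, for $j\le s$ we have, uniformly in $y$,

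$$\mathbb E_q\log w_j=\log(n_j/n)+O(1/n),\qquad\mathbb E_q\log\phi_{\theta_j}(y)=\log\phi_{\widehat\theta_j}(y)+O(1/n).$$

Let $\tau_{ij}$ be the posterior label probabilities under $\widetilde\vartheta$. It follows that $r_{ij}=(1-\sum_{l>s}r_{il})\,\tau_{ij}\,(1+O(1/n))$ for $j\le s$. Therefore

$$\sum_i\sum_{j\le s}|r_{ij}-\tau_{ij}|\le R+C .$$

At $\widetilde\vartheta$, the formulas for the fitted parameters give

$$\sum_i\sum_{j\le s}r_{ij}\nabla\log\{\pi_j\phi_{\theta_j}(y_i)\}=\nabla\sum_{j\le s}J(\theta_j)=O(1).$$

With $\tau_{ij}$ in place of $r_{ij}$, the left side is $\sum_iS_{\widetilde\vartheta}(y_i)$. Hence $|\sum_iS_{\widetilde\vartheta}(y_i)|\le L(1+R)$.

By truncation to $I$ and Hoeffding's inequality, $|n^{-1}\sum_i\nabla S_{\vartheta_0}(y_i)+\mathcal I_{\vartheta_0}|\le L/\sqrt n$ outside a negligible event. Expanding the score gives

$$\Delta=\frac1n\sum_iz_{\vartheta_0}(y_i)+O\Big(\frac{L(1+R)}n+\frac{L|\Delta|}{\sqrt n}+L|\Delta|^2\Big).$$

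By (8) and $R\le n$, the remainder is $O(L(1+R)/n)$. By (2) and $\widehat v_j\le L$, also $|\widehat T-T(\widetilde\vartheta)|\le L(1+R)/n$. A first-order expansion of $T$ finishes the proof. □

The responses in an actual bin are not drawn from $f_0$. The next statement allows for this.

**Proposition 4.1.** *Let $\nu$ be a probability measure with mean $\vartheta_0$, supported within distance $Cn^{-1/3}$ of $\vartheta_0$, and let $|\vartheta'-\vartheta_0|\le Cn^{-1/3}$. Suppose that the $y_i$ are independent, with density $\bar f=\int f_\vartheta\,d\nu$ for $i<n$ and density $f_{\vartheta'}$ for $i=n$. Then*

$$\mathbb E|\mathcal R|\le\frac Ln,\qquad\mathbb E\,d(\widetilde\vartheta,\vartheta_0)^3\le\frac L{n^{3/2}} .$$

*Proof.* By (2), $\mathcal R$ has a bounded second moment both under the stated law and under sampling from $f_0$. Negligible events thus contribute $O(n^{-5})$ to either expectation. Under sampling from $f_0$, the bounds follow from Lemma 4.3, the inequality $\mathbb EW\le L$, and $(R/n)^3\le(R/n)^{3/2}$.

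It remains to show that the density of the stated law with respect to $f_0^{\otimes n}$ is bounded, outside an event negligible under the stated law. On $I$, we have $f_\vartheta/f_0\le2$ for all parameters concerned. Put $g=(\bar f/f_0-1)\mathbf 1_I$. The linear Taylor term vanishes because $\nu$ has mean $\vartheta_0$, so $\|g\|_\infty\le Ln^{-2/3}$. Moreover,

$$\int g\bar f=\int_I(\bar f-f_0)+\int g^2f_0=O(Ln^{-4/3}).$$

By Hoeffding's inequality, $\sum_{i<n}g(y_i)\le1$ outside a negligible event. If in addition all $y_i$ lie in $I$, the density ratio is at most $2e$. □

## 5 Asymptotic Normality

### 5.1 The Uncorrected Estimator

**(H4)** *Distinct Hölder branches.* The interval $[0,1]$ is partitioned into finitely many intervals, called pieces. On each piece, $p_u=f_{\vartheta(u)}$, where $\vartheta(\cdot)$ is $\beta$-Hölder, $0<\beta\le1$, and takes values in a compact subset of $\Omega_s$. The number $s\le c$ may depend on the piece.

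Neither the pieces nor the numbers $s$ are known to the estimator. Branch means may cross at points where the variances differ. Condition (H4) implies (H1) and (H3). Define

$$\xi=T(\vartheta(U))+\psi_{\vartheta(U)}(Y),\qquad\Phi=\frac{A\,(Y-\mathbb EY)^2}{B^2}-\frac\xi B,\qquad\sigma^2=\mathbb E\Phi^2 .$$

Then $\mathbb E\xi=A$ and $\mathbb E\Phi=0$. Subscripts $i$ indicate evaluation at $(U_i,Y_i)$.

**Lemma 5.1.** *Assume* (H4), *and let $A_N'=N^{-1}\sum_i\xi_i+o_p(N^{-1/2})$. Then $\sqrt N(A_N'-A,\,B_N-B)$ converges to the centred normal law with the covariance matrix of $(\xi,(Y-\mathbb EY)^2)$, and*

$$\sqrt N\,(1-A_N'/B_N-\eta^2_{\rm gen})\xrightarrow{d}\mathcal N(0,\sigma^2).$$

*The estimator $1-A_N'/B_N$ is semiparametrically efficient in the model in which the number of branches at each value of $X$ is known.*

*Proof.* The central limit theorem and the delta method give both limits, and show that the influence function is $\Phi$.

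Tilt the law of $X$ by $1+t\alpha(X)$, with $\alpha$ bounded and centred, and perturb the branch parameters by $th(X)$, with $h$ piecewise Hölder on the quantile scale. The resulting scores $\alpha(X)+h(X)^\top S_{\vartheta(U)}(Y)$ generate the tangent space. The derivative of $A$ is $\mathbb E[\alpha T+h^\top\nabla T]$, which is the covariance of $\xi$ with the score. So $\Phi$ is a gradient of $\eta^2_{\rm gen}$.

With $\tau_j=\pi_j\phi_{\theta_j}/f_\vartheta$, the coordinates of $S_\vartheta$ span the functions $\tau_j-\pi_j$, $\tau_j(y-\mu_j)$ and $\tau_j\{(y-\mu_j)^2-v_j\}$. This span contains the conditionally centred versions of $y$ and $y^2$. Hence $\Phi$ lies in the tangent space and is the efficient influence function. An asymptotically linear estimator with that influence function is regular and efficient [16, Lemma 25.23]. □

**Theorem 5.1.** *There is $C_0$, depending only on $c$, with the following property. Assume* (H4) *with a single piece and $\beta>1/2$, and let*

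$$K/N^{1/(4\beta)}\to\infty,\qquad K\le N^{1/2}(\log N)^{-C_0}.$$

*Then $A_N=N^{-1}\sum_i\xi_i+o_p(N^{-1/2})$. Consequently assumption* (A6) *of* [7] *holds, and $\widehat\eta^2_{\rm gen}$ is asymptotically normal and efficient in the sense of Lemma 5.1. The cube-root rule is covered for every $\beta>3/4$.*

*Proof.* Let $t_k$ be the largest $U_i$ in bin $k$, and put $t_0=0$. With probability tending to one, $t_k-t_{k-1}\le2/K$ for all $k$. Given the $t_k$, the other points of bin $k$ form an i.i.d. uniform sample from $(t_{k-1},t_k)$.

Let $\vartheta_k$ be the average of $\vartheta(\cdot)$ over that interval. The oscillation of $\vartheta(\cdot)$ there is $O(K^{-\beta})=O(N^{-1/4})$. This is $O(N_k^{-1/3})$, because $N_k=O(N^{3/4})$. Proposition 4.1, applied conditionally, gives

$$A_N=\frac1N\sum_k\sum_{i\in\text{bin }k}\{T(\vartheta_k)+\psi_{\vartheta_k}(Y_i)\}+O_p\Big(\frac{K(\log N)^{C'}}N\Big).$$

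Now condition on all the $U_i$. The differences $T(\vartheta_k)+\psi_{\vartheta_k}(Y_i)-\xi_i$ are independent. Their means are $O(K^{-2\beta})$ by (5), and their variances are $O(K^{-2\beta})$. Therefore

$$A_N-\frac1N\sum_i\xi_i=O_p\Big(K^{-2\beta}+\frac{K^{-\beta}}{\sqrt N}+\frac{K(\log N)^{C'}}N\Big).$$

Take $C_0=C'+1$ and apply Lemma 5.1. □

**Remark 5.1.** For $\beta=1$, neither exponent in the range of $K$ can be improved in general. Take $c=1$, so that $\widehat T=nb/(n+a)$. If $Y$ is standard normal and independent of $X$, the bias of $A_N$ is asymptotic to $-aK/N$. If $X$ is uniform, $Y-X$ is independent standard normal noise and $K\asymp N^{1/4}$, the bias has exact order $K^{-2}$. In both examples $\sqrt NA_N$ has bounded variance. Thus (A6) fails in the first for $K\asymp N^{1/2}$, the rule used in the experiments of [7], and in the second for $K\asymp N^{1/4}$.

### 5.2 A Corrected Estimator

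Rough or discontinuous branches require smaller bins, and the bias of the local fits must then be removed.

**Definition 5.1.** *Split the sample into two halves by index. Cut the first half into*

$$K^*=\big\lceil N^{2/3}e^{-\sqrt{\log N}}\big\rceil$$

*bins and compute their pruned fits. Cut the second half into groups of consecutive ranks, with sizes between $\log N$ and $3\log N$. To a group $g$ of size $q_g$, attach the pruned fit $\vartheta$ of the bin whose interval $(t_{k-1},t_k]$ contains the first point of $g$, using the last bin if there is none. Put*

$$\zeta_g=T(\vartheta)+\frac1{q_g}\sum_{i\in g}\psi_\vartheta(Y_i)+\frac1{2q_g(q_g-1)}\sum_{\substack{i,l\in g\\ i\ne l}}z_\vartheta(Y_i)^\top Q_\vartheta z_\vartheta(Y_l),$$

*and put $\widehat\xi_i=T(\vartheta)+\psi_\vartheta(Y_i)$ for $i\in g$. Replace any $\zeta_g$ or $\widehat\xi_i$ by zero if it is undefined or exceeds $\log^3N$ in absolute value. Repeat with the halves exchanged, and set*

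$$A_N^*=\frac1N\sum_gq_g\zeta_g,\qquad\widehat\eta^2_*=1-\frac{A^*_N}{B_N},\qquad\widehat\sigma^2=\frac1N\sum_i\Big(\frac{A_N^*(Y_i-\bar Y)^2}{B_N^2}-\frac{\widehat\xi_i}{B_N}\Big)^2 .$$

The construction uses the predictor only through its ranks, and it does not depend on $\beta$.

**Theorem 5.2.** *Assume* (H4) *with $\beta>1/4$. Then $A_N^*=N^{-1}\sum_i\xi_i+o_p(N^{-1/2})$. The remainder is uniform when $\beta$, the number of pieces, the Hölder constant and the compact sets in* (H4) *are fixed. Hence $\widehat\eta^2_*$ is asymptotically normal and efficient in the sense of Lemma 5.1. Moreover $\widehat\sigma^2\xrightarrow{p}\sigma^2$, and if $\sigma>0$, then*

$$\sqrt N\,(\widehat\eta_*^2-\eta^2_{\rm gen})/\widehat\sigma\xrightarrow{d}\mathcal N(0,1).$$

*Proof.* It suffices to treat the groups of the second half. The bins have size $n\asymp N^{1/3}e^{\sqrt{\log N}}$. By binomial and Gaussian tail bounds, the following hold with probability tending to one:

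- every bin has length $O(1/K^*)$ and serves $O(n)$ observations of the second half;
- every group has diameter $O(\log N/N)$;
- $\max_i|Y_i|=O(\sqrt{\log N})$.

Since $(K^*)^{-\beta}=O(N^{-1/6})=O(n^{-1/3})$, Proposition 4.1 applies to every bin contained in one piece. As before, let $\vartheta_k$ be the average parameter over such a bin.

*Irregular groups.* Call a group regular if it lies in one piece together with its bin, and the pruned fit of that bin satisfies $d(\widetilde\vartheta_k,\vartheta_k)\le\epsilon_0$. Here $\epsilon_0<1$ is a small constant that keeps the fit in a compact subset of $\Omega_s$. By Proposition 4.1 and Markov's inequality, the irregular groups contain

$$O_p(n+NLn^{-3/2})=O_p\big(\sqrt N\,e^{-\sqrt{\log N}}\big)$$

observations. Each contributes $O(\log^3N)$ to $\sum_gq_g\zeta_g-\sum_i\xi_i$, so their total contribution is $o_p(\sqrt N)$.

On regular groups, $\zeta_g$ and $\widehat\xi_i$ are $O(\log^2N)$ on the event above, so no replacement occurs. We may therefore analyse their untruncated versions. All sums below run over regular groups.

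*Bias.* Condition on the first half and on the $U_i$ of the second half. Let $\Delta_i$ be $\vartheta(U_i)$ minus the attached fit, suitably relabelled. By Proposition 4.1 and $\beta>1/4$,

$$\frac1N\sum_i|\Delta_i|^3=O_p\big(Ln^{-3/2}+(K^*)^{-3\beta}\big)=o_p(N^{-1/2}). \tag{9}$$

By (5) and independence, the conditional mean of $q_g\zeta_g-\sum_{i\in g}\xi_i$ equals, up to $O(\sum_{i\in g}|\Delta_i|^3)$,

$$-\frac12\sum_{i\in g}\Delta_i^\top Q_\vartheta\Delta_i+\frac1{2(q_g-1)}\sum_{i\ne l}\Delta_i^\top Q_\vartheta\Delta_l=-\frac1{4(q_g-1)}\sum_{i\ne l}(\Delta_i-\Delta_l)^\top Q_\vartheta(\Delta_i-\Delta_l).$$

The fitted parameter cancels in $\Delta_i-\Delta_l$, so this expression is $O(q_g(\log N/N)^{2\beta})$. Together with (9), this shows that the total conditional mean is $o_p(\sqrt N)$.

*Variance.* The groups are conditionally independent. The difference $\psi_\vartheta(Y_i)-\psi_{\vartheta(U_i)}(Y_i)$ has variance $O(|\Delta_i|^2)$. In the quadratic term of $q_g\zeta_g$, write each $z_\vartheta(Y_i)$ as its mean, which is $O(|\Delta_i|)$, plus a centred variable. The part linear in the centred variables has variance $O(\sum_{i\in g}|\Delta_i|^2)$. The bilinear part has variance $O(1)$. The total conditional variance is therefore

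$$O\Big(\frac N{\log N}+\sum_i|\Delta_i|^2\Big)=o_p(N).$$

Chebyshev's inequality proves the expansion. All constants depend on the law only through the quantities listed in the statement.

*Studentisation.* On regular groups, $|\widehat\xi_i-\xi_i|\le C|\Delta_i|\log^2N$. By (9) and the count of irregular observations, $N^{-1}\sum_{i=1}^N(\widehat\xi_i-\xi_i)^2\xrightarrow{p}0$. Hence $\widehat\sigma^2\xrightarrow{p}\sigma^2$. □

## 6 Limits of Root-$N$ Estimation

We show that the exponent $1/4$ cannot be lowered and that the distinctness of the branches cannot be dropped. Let $\mathrm{He}_k$ be the Hermite polynomials for the standard normal law. The mean of $\mathrm{He}_k$ under $\phi_{t,1-t^2}$ is $t^k\mathrm{He}_k(1)$, and $\mathrm{He}_2(1)=0$. Parseval's identity gives, for small $t,t'$,

$$\int\frac{\phi_{t,1-t^2}\,\phi_{t',1-t'^2}}{\phi_{0,1}}=F(tt'),\qquad F(x)=\sum_k\frac{\mathrm{He}_k(1)^2}{k!}x^k=1+x+\tfrac23x^3+O(x^4). \tag{10}$$

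**Proposition 6.1.** (i) *For every $\beta<1/4$, no estimator of $\eta^2_{\rm gen}$ has error $O_p(N^{-1/2})$ uniformly over the one-branch laws satisfying* (H4) *with a single piece, a sufficiently large fixed Hölder constant, $|\mu|\le1$ and $1/2\le v\le2$.*

(ii) *There is a family of laws with two colliding branches, equal weights, uniformly Lipschitz parameters and variances in $[1,2]$, over which no estimator has error $o_p(N^{-1/3})$ uniformly.*

*Proof.* (i) The classes grow as $\beta$ decreases, so assume $1/8\le\beta<1/4$. Let $X$ be uniform on $[0,1]$. Under $P_0$, let $Y$ be an independent standard normal variable, so that $\eta^2_{\rm gen}=0$.

Divide $[0,1]$ into cells of length $h\asymp N^{-2/(1+4\beta)}$. For signs $\epsilon_k$, let $P_\epsilon$ have, on cell $k$, conditional mean $\mu(x)=\epsilon_kh^\beta\sin(2\pi x/h)$ and conditional variance $1-\mu(x)^2$. These laws belong to the class for large $N$. They have $B=1$ and $\eta^2_{\rm gen}=h^{2\beta}/2$. By (10),

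$$\int\frac{dP_\epsilon\,dP_{\epsilon'}}{dP_0}=1+O(h^{8\beta})+\lambda\sum_k\epsilon_k\epsilon_k',\qquad\lambda=O(h^{1+2\beta}).$$

Average $P_\epsilon^{\otimes N}$ over independent uniform signs. Its likelihood ratio with respect to $P_0^{\otimes N}$ has second moment at most

$$e^{CNh^{8\beta}}\cosh(N\lambda)^{1/h}\le\exp(CNh^{8\beta}+CN^2h^{1+4\beta})=O(1).$$

So no test separates the two hypotheses consistently. Since $\sqrt Nh^{2\beta}\to\infty$, a uniformly root-$N$ consistent estimator would provide such a test.

(ii) Let $X$ be uniform on $[-1,1]$. For $0\le w\le1$, put $\mu_w(x)=\min\{|x|,(2|x|-w)_+\}$. Let $P_w$ have two equally likely branches with means $\pm\mu_w(x)$ and variance $1+x^2-\mu_w(x)^2$. Then $B=4/3$ and $A=1+w^3/6$.

The conditional laws under $P_w$ and $P_0$ agree for $|x|\ge w$. For $|x|<w$, formula (10) and a rescaling show that each has chi-square divergence $O(w^8)$ from $\mathcal N(0,1+x^2)$. The squared Hellinger distance between $P_w$ and $P_0$ is therefore $O(w^9)$. For $w=N^{-1/9}$ they cannot be separated consistently, while their coefficients differ by $N^{-1/3}/8$. □

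## 7 Conclusions and Future Work

The variational DBCC estimator is consistent under a second moment and a logarithmic moment whenever its estimand is uniquely defined. For distinct Lipschitz Gaussian branches and cube-root bins, it attains the efficiency bound available when the number of branches is known. A quadratic correction extends efficient inference to piecewise Hölder branches of any exponent above $1/4$.

These results concern global maximisers of the evidence lower bound. They make no claim about the local optima returned by coordinate ascent, or about running time. The limit theorems do not cover the endpoint $\beta=1/4$ or unbounded branch means. For colliding branches, Theorem 3.1 gives consistency and Proposition 6.1 excludes a uniform root-$N$ rate, but the exact rate is not determined here.

## References

[1] Bickel P.J., Ritov Y. *Estimating integrated squared density derivatives: sharp best order of convergence estimates*. Sankhyā Ser. A 1988, **50**, 381–393.

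[2] Blei D.M., Jordan M.I. *Variational inference for Dirichlet process mixtures*. Bayesian Anal. 2006, **1** (1), 121–143.

[3] Chen J. *Consistency of the MLE under mixture models*. Statist. Sci. 2017, **32** (1), 47–63.

[4] Doksum K., Samarov A. *Nonparametric estimation of global functionals and a measure of the explanatory power of covariates in regression*. Ann. Statist. 1995, **23** (5), 1443–1473.

[5] Françoise J.-P., Yomdin Y. *Bernstein inequalities and applications to analytic geometry and differential equations*. J. Funct. Anal. 1997, **146** (1), 185–205.

[6] Gassiat E., van Handel R. *Consistent order estimation and minimal penalties*. IEEE Trans. Inform. Theory 2013, **59** (2), 1115–1128.

[7] Holdovanskyi V., Alieksieiev V. *A determination-based correlation coefficient for multivalued dependencies via Bayesian mixture models*. Bukovinian Math. Journal 2026, **14** (2), 37–54. doi:10.31861/bmj2026.02.04

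[8] Huang M., Li R., Wang S. *Nonparametric mixture of regression models*. J. Amer. Statist. Assoc. 2013, **108** (503), 929–941.

[9] Kurihara K., Welling M., Teh Y.W. Collapsed variational Dirichlet process mixture models. In: Proc. IJCAI 2007, 2796–2801.

[10] Li J.J., Zhou H.J., Bickel P.J., Tong X. *Dissecting gene expression heterogeneity: generalized Pearson correlation squares and the K-lines clustering algorithm*. J. Amer. Statist. Assoc. 2024, **119**, 2450–2463.

[11] Nguyen H., Le D., Rinaldo A., Ho N. *Separation-dependent minimax rates for finite location-scale Gaussian mixtures*. Preprint, 2026. arXiv:2612.46005

[12] Robins J., Li L., Tchetgen E., van der Vaart A. Higher order influence functions and minimax estimation of nonlinear functionals. In: Probability and Statistics: Essays in Honor of David A. Freedman. IMS, 2008, 335–421.

[13] Robins J., Tchetgen Tchetgen E., Li L., van der Vaart A. *Semiparametric minimax rates*. Electron. J. Stat. 2009, **3**, 1305–1321.

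[14] Stone C.J. *Consistent nonparametric regression*. Ann. Statist. 1977, **5** (4), 595–620.

[15] Teicher H. *Identifiability of finite mixtures*. Ann. Math. Statist. 1963, **34** (4), 1265–1269.

[16] van der Vaart A.W. Asymptotic statistics. Cambridge University Press, Cambridge, 1998.

[17] van der Vaart A.W., Wellner J.A. Weak convergence and empirical processes. Springer, New York, 1996.

[18] Wang C., Yang Y. *Estimating the number of components in finite mixture models via variational approximation*. Preprint, 2024. arXiv:2404.16746

[19] Watanabe K., Watanabe S. *Stochastic complexities of Gaussian mixtures in variational Bayesian approximation*. J. Mach. Learn. Res. 2006, **7**, 625–644.

[20] *Weak limits and phase transitions in variational inference for mixture models*. Preprint, 2026. arXiv:2612.16309
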